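\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{problem}{Problem}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf Near-Minimax Observation Discretization for POMDPs\\ with Finitely Many Hidden Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable Markov decision process (POMDP) models for human robot collaboration are often built by mapping each continuous sensor reading to one of $L$ symbols. We ask how much reward this step must lose. We assume that the sensor is known and that the law of each reading depends only on a hidden mode with $N$ values. No smoothness, separation or observability is assumed. Suppose that over a horizon $H$ the mode sequence consists of at most $J$ constant segments in expectation. We prove that one deterministic, memoryless decision rule, chosen before the transitions and rewards are known, loses at most $C_N\sqrt J\,L^{-2/(N-1)}\log^{5/2}(2H/J)$ in optimal average reward. In the worst case a loss of $c_N\min\{1,\sqrt J\,L^{-2/(N-1)}\}$ is unavoidable, even for rules that have memory and know the task. The lower bound holds, with a sensor-dependent constant, for almost every Gaussian sensor of dimension at least $N-1$. For fixed $N$, the cost of discretization is therefore set, up to logarithms, by the number of mode changes. With unrestricted switching, the bounds match up to constants depending on $N$. The upper bound is an existence result, and we make no claim about running time.
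\end{abstract}

\section{INTRODUCTION}

A robot that works with a person has to act on intentions that it cannot see. It receives continuous measurements, such as hand positions, at a rate far above the rate at which the intentions change. POMDPs describe this situation well, but many planning and verification methods need a finite set of observations. The measurements are therefore discretized.

Zheng, Wu and Lin \cite{zheng2018} give a complete procedure of this kind. They infer $N$ human motion patterns with a Bayesian non-parametric hidden Markov model (HMM) whose prior favors self-transitions \cite{fox2014}. They replace each measurement by its maximum likelihood label, estimate the transitions, and bound the optimality loss. The benchmark in their bound is the best policy that sees the labels. It leaves open how far that policy is from the best policy that sees the measurements, and how many labels would close the gap.

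This paper answers the question for arbitrary known sensors whose readings depend only on the current mode. As in \cite{zheng2018}, the decision rule is fixed before the transitions and rewards, so one rule must serve all tasks. Let $H$ be the horizon and let $J$ bound the expected number of constant segments of the mode sequence. We show that the minimax loss $\Delta$ in average reward of a rule with $L$ symbols satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\Delta&\ge c_N\min\{1,\sqrt J\,L^{-2/(N-1)}\},\\
\Delta&\le C_N\sqrt J\,L^{-2/(N-1)}\log^{5/2}(2H/J),
\end{aligned}
\end{equation}
where the positive constants depend only on $N$.

We make two contributions. The first is the upper bound. For fixed $N$ and fixed accuracy, the best general bound we know from earlier work asks for order $H^{(N-1)/2}$ symbols. By (\ref{eq:main}), order $J^{(N-1)/4}$ symbols suffice, up to a power of $\log(2H/J)$. The proof builds a rule from whose output the raw reading can be simulated, given a guess of the mode. The better the guess, the smaller the simulation error, and a filter keeps the total guessing error nearly proportional to $J$. The second contribution is the lower bound, together with an example showing that a logarithmic dependence on $H$ is necessary even if the mode never changes.

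Section \ref{sec:related} reviews earlier work. Section \ref{sec:prelim} fixes the model, and Section \ref{sec:problem} states the problem. The results and proofs are in Section \ref{sec:main}, and Section \ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}

Hoey and Poupart \cite{hoey2005} partition a continuous observation space without loss by grouping readings that lead to the same plan. Their partition depends on the task and on the current belief. For a fixed partition, Kara, Bayraktar and Y\"uksel \cite{kara2024} and Demirci, Kara and Y\"uksel \cite{demirci2025} bound the discounted loss under regularity assumptions. For Lipschitz densities on a compact subset of $\R^n$ their bounds are proportional to the cell diameter, which is of order $L^{-1/n}$. They allow continuous hidden states, which we do not.

Simulating a reading from a statistic goes back to Le Cam's approximate sufficiency \cite{lecam1964}. Rounding the posterior gives total variation error $\epsilon$ with $O(1/\epsilon)^N$ symbols \cite{hirche}. See \cite{anshu2019} for the related problem of blind compression. The closest general result is due to Kartowsky and Tal \cite{kartowsky2017}. They show that repeated merging of pairs of outputs loses $O(L^{-2/(N-1)})$ in mutual information, which is optimal \cite{tal2017}. Under the uniform prior, this loss is the average relative entropy between a raw and a simulated reading. Pinsker's inequality then bounds the control loss by $O(\sqrt H L^{-1/(N-1)})$. Our bound doubles the exponent of $L$ and replaces $H$ by $J$, up to logarithms. Example \ref{ex:info} shows that maximizing mutual information does not achieve it.

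For two hypotheses and a mode that never changes, logarithmically many symbols preserve the information, or the sample complexity of testing, up to a constant factor \cite{bhatt2021,pensia2024}. Those proofs group likelihood ratios by dyadic scales, as ours does. Example \ref{ex:log} is a version of their hard instances. Preserving the value of every controlled task up to a small additive error requires more than preserving one divergence.

Several ideas in the proofs are borrowed. Second-order simulation by interpolation is familiar for smooth densities \cite{carter2002}. Gridding the sum of a point and a slope is the device of Minty \cite{minty1962} and Dudley \cite{dudley1974}. Choosing a matching by exponential reweighting follows Chazelle and Welzl \cite{chazelle1989}, here with a log-concave weight. The distance in Section \ref{sub:merge} is a barycentric transport cost \cite{gozlan2017}. Lemma \ref{lem:sim} is a form of Jayram's approximate chain rule \cite{jayram2009}, and the filter is the fixed-share predictor of Herbster and Warmuth \cite{herbster1998}.

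\section{Preliminaries}\label{sec:prelim}

Let $Z=\{1,\dots,N\}$ be the set of hidden modes, with $N\ge2$, and put $d=N-1$. We split a POMDP into a sensor and a task.

\begin{mydef}
A \emph{sensor} is a family $W=(W_z)_{z\in Z}$ of probability measures on a standard Borel space $Y$. A \emph{decision rule} with $L$ symbols is a measurable map $q:Y\to\{1,\dots,L\}$. We write $W^q_z$ for the law of $q(y)$ when $y\sim W_z$.
\end{mydef}

\begin{mydef}
A \emph{task} $M=(S,A,T_0,T,R)$ has a finite state set $S=Z\times X$, a finite action set $A$, an initial law $T_0$, transition probabilities $T(s'|s,a)$ and a reward $R:S\times A\to[0,1]$. At time $t$ the state is $s_t=(z_t,x_t)$. The robot sees $x_t$ and a fresh reading $y_t\sim W_{z_t}$, and then chooses $a_t$. A \emph{policy} $f$ chooses actions from the observed history, possibly at random. Its value is
\[
V^f(M,W)=\frac1H\,\E\sum_{t=1}^H R(s_t,a_t),
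\]
and $V^*(M,W)=\sup_f V^f(M,W)$.
\end{mydef}

The component $x_t$ is the observed state of the robot and its environment. The sizes of $X$ and $A$ are unrestricted. For cumulative rewards with $R\in[0,R_{max}]$, multiply all values by $HR_{max}$.

\begin{mydef}
The number of \emph{segments} of $z_1,\dots,z_H$ is $1+|\{t<H:z_{t+1}\ne z_t\}|$. For an integer $1\le J\le H$, a task is \emph{$J$-sticky} if the expected number of segments is at most $J$, however the actions are chosen from the past and present states.
\end{mydef}

Every task is $H$-sticky. If the mode changes with probability at most $p$ from every state and action, we may take $J=\lceil1+p(H-1)\rceil$.

For laws with densities $p$ and $p'$, the Hellinger distance is defined by $h^2=\int(\sqrt p-\sqrt{p'})^2$. It is a metric, it does not increase when a Markov kernel is applied to both laws, and it bounds their total variation distance. Also $h^2\le\int|p-p'|$ and $h^2\le\mathrm{KL}(p\|p')$. We write $PK$ for the image of a law $P$ under a kernel $K$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $N$.

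\begin{lemma}\label{lem:sim}
Let $P$ and $P'$ be laws of a finite sequence, generated by conditional laws $p_t$ and $p'_t$ given the past. Put $\mathcal H=\E_P\sum_t h^2(p_t,p'_t)$. Every measurable $[0,1]$-valued function $F$ of the sequence satisfies
\[
|\E_PF-\E_{P'}F|\le5\sqrt{\mathcal H}.
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal H\le1/25$. Let $F_t$ be the expectation of $F$ when the first $t$ terms are given and the rest are generated by the kernels of $P'$. The increment $\delta_t=F_t-F_{t-1}$ has mean zero under $p'_t$, and $|\delta_t|\le1$. The identity
\[
p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2
\]
and the Cauchy--Schwarz inequality give
\[
|\E_{p_t}\delta_t|\le2h(p_t,p'_t)(\E_{p_t}\delta_t^2)^{1/2}+h^2(p_t,p'_t).
\]
Put $\mathcal D=\E_P\sum_t|\E_{p_t}\delta_t|$ and $\mathcal V=\E_P\sum_t\delta_t^2$. Then $\mathcal D\le2\sqrt{\mathcal H\mathcal V}+\mathcal H$. Summing $F_t^2-F_{t-1}^2=\delta_t^2+2F_{t-1}\delta_t$ gives $\mathcal V\le1+2\mathcal D$. If $\mathcal D>1$, these two inequalities imply $\mathcal D\le(2\sqrt3/5+1/25)\mathcal D$, which is false. Hence $\mathcal V\le3$ and $\mathcal D\le5\sqrt{\mathcal H}$. Finally, $|\E_PF-\E_{P'}F|=|\E_P\sum_t\delta_t|\le\mathcal D$.
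\end{proof}

\section{Problem Formulation}\label{sec:problem}

\begin{example}\label{ex:driver}
In the driver assistance experiment of \cite{zheng2018}, three markers are tracked in three dimensions. Six motion patterns with Gaussian emissions are inferred, so $N=6$. The maximum likelihood rule uses $L=6$ symbols. Each recording has $1.4\times10^4$ frames, and a maneuver such as answering the phone lasts for many frames. If one frame is one time step, $J$ is much smaller than $H$.
\end{example}

\begin{problem}\label{prob}
Determine, as a function of $L$, $J$ and $H$, the minimax loss
\[
\Delta=\sup_W\,\inf_q\,\sup_M\,\big[V^*(M,W)-V^*(M,W^q)\big].
\]
Here $W$ ranges over sensors with $N$ modes, $q$ over decision rules with $L$ symbols, and $M$ over $J$-sticky tasks.
\end{problem}

\section{Main Results}\label{sec:main}

We first prove a geometric theorem about merging weighted points. We apply it to likelihood vectors to obtain the decision rule, and then analyze the rule in closed loop. Lower bounds and estimated models come last.

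\subsection{Merging weighted points}\label{sub:merge}

A \emph{cloud} $\U$ is a finite family of points $u_i\in[0,1]^d$, not necessarily distinct, with masses $\lambda_i>0$ that sum to one. To \emph{merge} a set of points is to replace it by its barycenter, carrying its total mass. Fix accuracies $\eta_1,\dots,\eta_d\in(0,1]$ and define dual norms on $\R^d$ by
\[
|g|_\eta^2=\sum_k\eta_k^2g_k^2,\qquad |e|_*^2=\sum_k e_k^2/\eta_k^2 .
\]
Let $\U'$ be another cloud, with points $u'_c$ and masses $\lambda'_c$. A \emph{coupling} is a nonnegative matrix $(\pi_{ci})$ with row sums $\lambda'_c$ and column sums $\lambda_i$. It reconstructs $u_i$ as $\hat u_i=\lambda_i^{-1}\sum_c\pi_{ci}u'_c$. Put
\[
D(\U',\U)=\min_\pi\Big(\sum_i\lambda_i|\hat u_i-u_i|_*^2\Big)^{1/2}.
\]
Composing two couplings and applying the inequalities of Minkowski and Jensen gives
\begin{equation}\label{eq:tri}
D(\U'',\U)\le D(\U'',\U')+D(\U',\U).
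\end{equation}

A grid achieves $D\lesssim1$ with order $\prod_k\eta_k^{-1}$ cells. We show that order
\[
\Pi=\prod_k\eta_k^{-1/2}
\]
cells suffice. For $g=(g_i)$ with $g_i\in\R^d$, put $\|g\|^2=\sum_i\lambda_i|g_i|_\eta^2$ and
\[
\phi_{ij}(g)=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\langle u_i-u_j,\,g_i-g_j\rangle .
\]
If $g_i$ is viewed as the payoff vector of the decision taken at $u_i$, then $\phi_{ij}(g)$ is the cost of confusing $i$ with $j$. The first lemma finds a cheap pair for one given $g$.

\begin{lemma}\label{lem:pair}
Let the cloud have $m\ge m_0:=20\cdot6^d\,\Pi$ points, and put $\theta=(m_0/m)^{2/d}$. If $\|g\|\le1$, every set of more than $m/2$ indices contains distinct $i,j$ with $\phi_{ij}(g)\le32d\theta/m$.
\end{lemma}

\begin{proof}
Discard the indices with $\lambda_i>8/m$ or $\lambda_i|g_i|_\eta^2>8/m$. Each condition removes fewer than $m/8$ indices, so more than $m/4$ remain. Give a remaining index the level $\ell\ge0$ for which
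\[
2\cdot4^{-\ell}<m\lambda_i\le8\cdot4^{-\ell}.
\]
Then $|g_{ik}|\le2^{\ell+1}/\eta_k$.

Call a level \emph{deep} if $2^{-\ell}\le\theta\min_k\eta_k$. Put all indices of deep levels in one box. They satisfy $\lambda_i|g_{ik}|\le16\theta/m$, so any two of them have $\phi_{ij}(g)\le32d\theta/m$.

For a level $\ell$ that is not deep, put $\alpha_k=(2^\ell/\eta_k)^{1/2}$ and
\[
\zeta_{ik}=\alpha_ku_{ik}+g_{ik}/\alpha_k\in[-2\alpha_k,3\alpha_k].
\]
Cut this range into $\lceil5\cdot2^{-\ell/2}(\eta_k\theta)^{-1/2}\rceil$ intervals of length at most $2^\ell\sqrt\theta$. The number of intervals is at most $6(\eta_k\theta)^{-1/2}$. For the smallest $\eta_k$ it is at most $2^{-\ell/2}$ times this bound, because the level is not deep. Level $\ell$ is thus divided into at most $6^d2^{-\ell/2}\Pi\theta^{-d/2}$ boxes. If $i$ and $j$ share one of them, the inequality $4xy\le(x+y)^2$ gives
\[
\phi_{ij}(g)\le\frac{8\cdot4^{-\ell}}{m}\cdot\frac14\sum_k(\zeta_{ik}-\zeta_{jk})^2\le\frac{2d\theta}{m}.
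\]
There are at most $5\cdot6^d\Pi\theta^{-d/2}=m/4$ boxes in all, so two indices share a box.
\end{proof}

The second lemma finds many pairs whose total cost is small for all $g$ at once.

\begin{lemma}\label{lem:select}
Let $B\subset\R^r$ be nonempty, compact and convex, let $m\ge2$, and let $\kappa>0$. For each pair of indices in $\{1,\dots,m\}$, let $\phi_{ij}$ be a linear function that is nonnegative on $B$. Suppose that for every $g\in B$, every set of more than $m/2$ indices contains a pair with $\phi_{ij}(g)\le\kappa$. Then there are $\lceil m/4\rceil$ disjoint pairs whose functions sum to at most $3\kappa(r+m)$ everywhere on $B$.
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on $B$ within its affine hull. We choose the pairs one at a time. Let $\Phi$ be the sum of $\phi_{ij}/(2\kappa)$ over the pairs chosen so far, and let $\nu_\Phi$ be the probability measure proportional to $e^\Phi\nu$. While fewer than $m/4$ pairs have been chosen, more than $m/2$ indices are unused. Apply the hypothesis at the barycenter of $\nu_\Phi$. It gives an unused pair for which $\xi=\phi_{ij}/(2\kappa)$ has mean at most $1/2$ under $\nu_\Phi$. We choose this pair.

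Marginals of log-concave functions are log-concave \cite{prekopa1973}. Hence $G(t)=\nu_\Phi(\xi\ge t)$ is log-concave. Since $G(0)=1$, we have $G(t+t')\le G(t)G(t')$ for $t,t'\ge0$. Therefore, under $\nu_\Phi$,
\[
\frac{\E\xi^k}{k!}=\int_{\R_+^k}G(t_1+\dots+t_k)\,dt\le(\E\xi)^k\le2^{-k},
\]
and so $\E e^\xi\le2$. Each choice thus multiplies $\int e^\Phi d\nu$ by at most $2$, and the final $\Phi$ has $\int e^\Phi d\nu\le2^m$.

Let $g^*$ maximize the final $\Phi$ on $B$. The set $(g^*+B)/2\subset B$ has measure at least $2^{-r}$. On it $\Phi\ge\Phi(g^*)/2$, because $\Phi$ is linear and nonnegative on $B$. Hence $\Phi(g^*)\le2(r+m)\log2$. Multiplying by $2\kappa$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:cloud}
Every cloud $\U$ can be partitioned into $\lesssim\Pi$ cells so that the cloud $\U'$ obtained by merging each cell satisfies $D(\U',\U)\le1$.
\end{theorem}

\begin{proof}
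Suppose $\U$ has $m\ge m_0$ points, and let $\theta$ be as in Lemma \ref{lem:pair}. Put
\[
B=\{g\in\R^{dm}:\|g\|\le1,\ \phi_{ij}(g)\ge0\text{ for all }i\ne j\}.
\]
Lemmas \ref{lem:pair} and \ref{lem:select} give $\lceil m/4\rceil$ disjoint pairs whose functions sum to at most $192d^2\theta$ on $B$. Merge each pair and call the result $\U'$. We claim that
\begin{equation}\label{eq:round}
D(\U',\U)\le192d^2(m_0/m)^{2/d}.
\end{equation}

The reconstructions $(\hat u_i)$ form a polytope, and $D$ is the distance from $(u_i)$ to it. By duality, $D=\max_{\|g\|\le1}\Psi(g)$, where
\begin{equation}\label{eq:dual}
\Psi(g)=\sum_i\lambda_i\langle u_i,g_i\rangle-\max_\pi\sum_{c,i}\pi_{ci}\langle u'_c,g_i\rangle .
\end{equation}
Let $g$ be a maximizer, and suppose that $\phi_{ij}(g)<0$ for some $i,j$. Replace both $g_i$ and $g_j$ by $(\lambda_ig_i+\lambda_jg_j)/(\lambda_i+\lambda_j)$. The norm does not increase, and the first term of (\ref{eq:dual}) increases by $-\phi_{ij}(g)$. The maximum over $\pi$ does not increase. Indeed, given any coupling, we can split $\pi_{ci}+\pi_{cj}$ between $i$ and $j$ in the ratio $\lambda_i:\lambda_j$. The result is a coupling whose value at the old $g$ equals the value of the given one at the new $g$. This contradicts maximality, so $g\in B$.

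Now use in (\ref{eq:dual}) the coupling that returns the mass of each cell to its own members. It shows that $\Psi(g)$ is at most the sum of $\phi_{ij}(g)$ over the merged pairs. This proves (\ref{eq:round}).

Repeat the step while the cloud has more than $Cm_0$ points, where $C\ge1$. Each step multiplies the number of points by at most $3/4$. By (\ref{eq:tri}) and (\ref{eq:round}), summed from the last step backwards, the total distance is at most
\[
192d^2C^{-2/d}\sum_{k\ge0}(3/4)^{2k/d}.
\]
This is at most $1$ for a suitable $C$ depending only on $d$.
\end{proof}

\subsection{Observation function construction}\label{sub:rule}

The next theorem gives the decision rule. It also gives, for each guess $b$ of the mode, a kernel $K^b$ that turns a symbol back into a reading. The error of this kernel is small in proportion to the error of the guess.

\begin{theorem}\label{thm:anchor}
Let $W$ be any sensor with $N$ modes, and let $\tau,\eta\in(0,1]$. There are a decision rule $q$ with
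\begin{equation}\label{eq:count}
L\lesssim\eta^{-d/2}\log^d(2/\tau)
\end{equation}
symbols and kernels $K^b$, $b\in Z$, from the symbols to $Y$, such that for all $z,b\in Z$,
\begin{equation}\label{eq:anchor}
h^2(W^q_zK^b,W_z)\le\eta^2\big(h^2(W_z,W_b)+\tau\big).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove (\ref{eq:anchor}) with $\lesssim$ and then to divide $\eta$ by a constant. Put $\sigma=\tau\eta^2$.

\emph{Step 1: reduction to finite $Y$.}
Let $w_z\in[0,1]$ be the density of $W_z$ with respect to $\nu=\sum_zW_z$. Partition $Y$ into finitely many sets on which every $w_z$ varies by at most $\sigma/N$. Given the set that contains the reading, redraw the reading from $\nu$ conditioned on that set. Under each mode this causes squared Hellinger error at most $\sigma$. Passing to the sets does not increase $h(W_z,W_b)$. By the triangle inequality we may therefore assume that $Y$ is finite. We ignore outputs that have probability zero under all modes.

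\emph{Step 2: classes of outputs.}
For $y\in Y$ put $\lambda_y=\max_zW_z(y)$ and $p_{yz}=W_z(y)/\lambda_y$. Note that $\sum_y\lambda_y\le N$. We omit the subscript $y$ when it is clear. Sort the modes, breaking ties in a fixed way, and rename them $0,\dots,d$ so that $1=p_0\ge p_1\ge\dots\ge p_d$.

Call $k$ a \emph{leader} if $k=0$ or $p_k<p_{k-1}/2$. A \emph{block} consists of a leader and the indices that follow it before the next leader. For $1\le k\le d$, put $v_k=p_k$ if $k$ is a leader, and $v_k=p_{k-1}-p_k$ otherwise. In both cases $0\le v_k\le p_k$. Let $\rho_k$ be the smallest integer power of two that is at least $\max\{v_k,\sigma\}$, and let $\rho_0=1$.

Two outputs belong to the same \emph{class} if they have the same ordering of the modes, the same leaders and the same $\rho_1,\dots,\rho_d$. Within a class, $p$ is an affine function of $v$. Namely, if $j$ is the leader of the block of $z$, then
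\begin{equation}\label{eq:affine}
p_z=p_j-v_{j+1}-\dots-v_z,
\end{equation}
where $p_j=v_j$ for $j\ge1$ and $p_0=1$. Put $\gamma_z=\rho_j$. Since $2^{-d}p_j\le p_z\le p_j$, every output of the class satisfies
\begin{equation}\label{eq:scale}
\max\{p_z,\sigma\}\le\gamma_z\lesssim\max\{p_z,\sigma\}.
\end{equation}
Also $\rho_k\le\gamma_z$ for every $k$ in the block of $z$.

\emph{Step 3: the rule.}
Let $\psi(\rho)=\max\{\rho,\sqrt{\tau\rho}\}$. In each class, apply Theorem \ref{thm:cloud} to the points $u_y=(v_{yk}/\rho_k)_{k=1}^d$, with masses proportional to $\lambda_y$ and accuracies $\eta_k=\eta\psi(\rho_k)/\rho_k$. These are at most $1$ because $\rho_k\ge\sigma$. The symbols of $q$ are the resulting cells of all classes. Up to a constant, their number is at most
\[
N!\,2^d\,\eta^{-d/2}\Big(\sum_{j\ge0}\min\{1,(2^{-j}/\tau)^{1/4}\}\Big)^d .
\]
This gives (\ref{eq:count}).

Fix a class. Normalizing the rows of the coupling from Theorem \ref{thm:cloud} gives a kernel from the cells of the class to its outputs. Under mode $z$, the rule followed by this kernel produces $y$ with probability $\lambda_y\hat p_{yz}$. Here $\hat p_y$ is obtained from $\hat u_y$ by the affine map that takes $u_y$ to $p_y$. Put $\xi_y=|\hat u_y-u_y|_*$. With sums over the class,
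\begin{equation}\label{eq:xi}
\sum_y\lambda_y\xi_y^2\le\sum_y\lambda_y .
\end{equation}
The reconstruction $\hat v_k=\rho_k\hat u_k$ and (\ref{eq:affine}) give
\begin{equation}\label{eq:err}
\begin{aligned}
|\hat v_k-v_k|&\le\xi\eta\,\psi(\rho_k),\\
|\hat p_z-p_z|&\le d\,\xi\eta\,\psi(\gamma_z).
\end{aligned}
\end{equation}

\emph{Step 4: the kernel for a guess $b$.}
Call the class \emph{light} if some output in it has $p_b\le\tau$. On a light class, $K^b$ is the kernel of Step 3, and we put $p'=\hat p$.

On any other class, (\ref{eq:scale}) gives $p_b\asymp\gamma_b>\tau$, so that
\begin{equation}\label{eq:errb}
|\hat p_b-p_b|\le d\,\xi\eta\,\gamma_b .
\end{equation}
Here $K^b$ draws $y$ as in Step 3 and then corrects it. If $\hat p_{yb}>p_{yb}$, it rejects $y$ with probability $1-p_{yb}/\hat p_{yb}$. After a rejection it draws an output $y'$ of the class with probability proportional to $\lambda_{y'}(p_{y'b}-\hat p_{y'b})_+$. Under mode $b$ the total excess in the class equals the total deficit. Hence the final probability of $y$ under mode $z$ is $\lambda_yp'_{yz}$, where
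\begin{equation}\label{eq:corr}
p'_y=\hat p_y-(\hat p_{yb}-p_{yb})\,r_y .
\end{equation}
For an output with no deficit we take $r_y=\hat p_y/\hat p_{yb}$. For an output with a deficit, $r_y$ is the average of these vectors weighted by the excess masses. In both cases $r_y$ is a convex combination of the vectors $p_{y'}/p_{y'b}$ of the class.

\emph{Step 5: the error.}
Fix $z$ and $b$, and put $\omega_y=(\sqrt{p_{yz}}-\sqrt{p_{yb}})^2+\tau$. We claim that each class has a number $\rho\in[0,d\gamma_z]$ such that all its outputs satisfy
\begin{equation}\label{eq:claim}
|p'_z-p_z|\lesssim\xi\eta\,\psi(\rho),\qquad \rho^2/\gamma_z\lesssim\omega .
\end{equation}

Suppose first that the class is light. Take $\rho=\gamma_z$. The first bound is (\ref{eq:err}). By (\ref{eq:scale}), $p_b\le\gamma_b\lesssim\tau$ throughout the class. Therefore
\[
\gamma_z\lesssim p_z+\sigma\le2(\sqrt{p_z}-\sqrt{p_b})^2+2p_b+\sigma\lesssim\omega .
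\]

Suppose next that the class is not light, and that $z$ and $b$ lie in different blocks. Again take $\rho=\gamma_z$. We have $0\le r_z\lesssim\gamma_z/\gamma_b$, so (\ref{eq:err})--(\ref{eq:corr}) give the first bound. One of $p_z,p_b$ is at most half of the other. Hence $p_z\lesssim(\sqrt{p_z}-\sqrt{p_b})^2$, and (\ref{eq:scale}) gives the second bound.

Suppose finally that the class is not light, and that $z$ and $b$ lie in the same block, so $\gamma_z=\gamma_b$. Then $p_z-p_b=\pm\sum_kv_k$, where $\min\{z,b\}<k\le\max\{z,b\}$. Take $\rho=\sum_k\rho_k$ over the same range, which is empty if $z=b$. By (\ref{eq:corr}),
\[
\begin{aligned}
p'_z-p_z={}&\big[(\hat p_z-\hat p_b)-(p_z-p_b)\big]\\
&-(\hat p_b-p_b)(r_z-1).
\end{aligned}
\]
The bracket is at most $d\xi\eta\psi(\rho)$ in absolute value by (\ref{eq:err}). Also $|r_z-1|\lesssim\rho/\gamma_b$. With (\ref{eq:errb}), this gives the first bound. The second follows from
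\[
\begin{gathered}
\rho\le2|p_z-p_b|+2d\sigma,\qquad \sigma^2/\gamma_z\le\tau,\\
(p_z-p_b)^2\le4\gamma_z(\sqrt{p_z}-\sqrt{p_b})^2 .
\end{gathered}
\]
This proves (\ref{eq:claim}).

For numbers $p,p'\ge0$ we have
\[
(\sqrt{p'}-\sqrt p)^2\le\frac{(p'-p)^2}{\max\{p,\sigma\}}+\sigma .
\]
This is clear for $p\ge\sigma$. For $p<\sigma$, the left side is at most $|p'-p|\le(p'-p)^2/\sigma+\sigma$. Let $\omega_{\min}$ be the least $\omega_y$ in the class. By (\ref{eq:claim}), $\psi(\rho)^2/\gamma_z\le(\rho^2+\tau\rho)/\gamma_z\lesssim\omega_{\min}$. Together with (\ref{eq:scale}) and $\sigma\le\eta^2\omega_{\min}$, this yields
\[
\Big(\sqrt{p'_{yz}}-\sqrt{p_{yz}}\Big)^2\lesssim\eta^2(\xi_y^2+1)\,\omega_{\min}.
\]
Multiply by $\lambda_y$, use (\ref{eq:xi}), and sum over the classes. We obtain
\[
\begin{aligned}
h^2(W^q_zK^b,W_z)&\lesssim\eta^2\sum_{y\in Y}\lambda_y\omega_y\\
&\le\eta^2\big(h^2(W_z,W_b)+N\tau\big),
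\end{aligned}
\]
as required.
\end{proof}

\subsection{Performance analysis of the discretized model}\label{sub:upper}

A \emph{decoder} is a randomized procedure that receives the symbols $q(y_t)$ one at a time and outputs a simulated reading after each. Feeding these to a policy for $W$ gives a policy for $W^q$.

\begin{theorem}\label{thm:upper}
Let $W$ be any sensor with $N$ modes, let $L\ge1$, and let $1\le J\le H$. Put
\[
\epsilon_L=C_N\sqrt J\,L^{-2/(N-1)}\log^{5/2}(2H/J),
\]
where $C_N$ is a suitable constant depending only on $N$. There are a decision rule $q$ with $L$ symbols and a decoder, both depending only on $W$, $L$ and $H/J$, with the following property. For every $J$-sticky task $M$ and every policy, replacing raw readings by decoded ones changes the joint law of states, readings and actions by at most $\epsilon_L$ in total variation. In particular,
\[
V^*(M,W)-V^*(M,W^q)\le\epsilon_L .
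\]
\end{theorem}

\begin{proof}
Put $\tau=J/H$ and $\eta=CL^{-2/d}\log^2(2/\tau)$. Choose $C$, depending on $N$, so that the count (\ref{eq:count}) is at most $L$. If $\eta>1$, then $\epsilon_L\ge1$ for large enough $C_N$ and there is nothing to prove. Otherwise take $q$ and $K^b$ from Theorem \ref{thm:anchor}.

The decoder uses an auxiliary Markov chain on $Z$. It starts uniformly, stays in place with probability $1-\tau/2$, and moves to each other mode with probability $\tau/(2d)$. Let $\Gamma$ be its law. A sequence with $k$ segments satisfies
\begin{equation}\label{eq:code}
-\log\Gamma(z_1,\dots,z_H)\le k\log(2N/\tau)+H\tau .
\end{equation}
Consider the HMM with this chain and emissions $W$. Given readings $y_1,\dots,y_{t-1}$, let $G_t$ be its predictive law for the next reading, and let $b_t$ minimize $h(W_b,G_t)$ over $b\in Z$. The decoder computes $b_t$ from its own earlier outputs and applies $K^{b_t}$ to the current symbol.

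Fix a task and a policy. Let $P$ be the trajectory law with raw readings, and $P'$ the law with decoded readings in their place. Their conditional laws differ only at the readings, where they are $W_{z_t}$ and $W^q_{z_t}K^{b_t}$. In both, $b_t$ is the same function of the earlier readings in the trajectory. By the choice of $b_t$,
\[
h^2(W_{z_t},W_{b_t})\le4h^2(W_{z_t},G_t)\le4\,\mathrm{KL}(W_{z_t}\|G_t).
\]
Thus, by (\ref{eq:anchor}), the quantity in Lemma \ref{lem:sim} satisfies
\begin{equation}\label{eq:sumh}
\mathcal H\le\eta^2\Big(J+4\,\E_P\sum_t\mathrm{KL}(W_{z_t}\|G_t)\Big).
\end{equation}

Let $w_z$ and $g_t$ be the densities of $W_z$ and $G_t$ with respect to $\sum_zW_z$. Along every trajectory,
\[
\begin{aligned}
\prod_tg_t(y_t)&=\sum_{z'\in Z^H}\Gamma(z')\prod_tw_{z'_t}(y_t)\\
&\ge\Gamma(z_1,\dots,z_H)\prod_tw_{z_t}(y_t).
\end{aligned}
\]
Under $P$, the reading $y_t$ has law $W_{z_t}$ given $s_t$ and the past. Taking logarithms and expectations, and using (\ref{eq:code}), gives
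\[
\E_P\sum_t\mathrm{KL}(W_{z_t}\|G_t)\le J\log(2N/\tau)+J .
\]
Now (\ref{eq:sumh}) gives $\mathcal H\lesssim\eta^2J\log(2/\tau)$, and Lemma \ref{lem:sim} gives the total variation bound. The bound on values follows because the average reward lies in $[0,1]$.
\end{proof}

The proof does not use the Markov property of the task. It applies equally to a person who adapts to the robot's past actions, provided the expected number of segments is at most $J$. Since whole trajectories are compared, it also covers the probability of completing any mission specified on the states and actions.

Two examples below use the \emph{guessing task with $r$ readings}, where $r\le\lceil H/2\rceil$. The mode is drawn once, uniformly from $\{1,2\}$. The robot names it at time $r$ and, if right, receives reward $1$ from then on. This task is $1$-sticky. Its optimal value is $(H-r+1)(1+\delta)/(2H)$, where $\delta$ is the total variation distance between the two laws of $r$ readings.

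\begin{example}\label{ex:info}
The rule that maximizes mutual information under the uniform prior can lose a constant where Theorem \ref{thm:upper} gives a vanishing loss. Take $N=3$ and outputs $(l,\pm)$, $1\le l\le L$. For a small absolute constant $\kappa>0$, put
\[
\beta(l,\pm)=\tfrac13(1,1,1)+\tfrac{2l-L-1}{12L}(1,1,-2)\pm\tfrac\kappa L(1,-1,0)
\]
and $W_z(y)=3\beta_z(y)/(2L)$. Under the uniform prior the outputs are equally likely and $\beta(y)$ is the posterior. All its coordinates are at least $1/6$. So the information lost in a cell is, within absolute constants, $1/L$ times the sum of squared distances of its posteriors from their mean.

For a cell $\{(l,+),(l,-)\}$, this sum is $O(\kappa^2L^{-2})$ per member. For a cell that mixes values of $l$, it is $\Omega(L^{-2})$ per member. If $k\ge1$ of the pairs are not cells, their $2k$ outputs lie in at most $k$ cells, so at least $k$ of them lie in mixed cells. For small $\kappa$, the unique optimal partition therefore consists of the pairs, and it gives $W^q_1=W^q_2$.

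The discarded sign equals $+$ with probability $\frac12\pm\frac{3\kappa}{2L}$ under modes $1$ and $2$. Hence this rule loses at least $1/8$ in the guessing task when $H=2r$ is a large constant times $L^2$. For the same $L$ and $H$, Theorem \ref{thm:upper} gives loss $O(L^{-1}\log^{5/2}(2L))$ in every $1$-sticky task.
\end{example}

\subsection{Lower bounds on the optimality loss}\label{sub:lower}

Draw $z$ uniformly and $y\sim W_z$, and let $\beta(y)\in\R^N$ be the posterior of $z$. Define
\[
e_L(W)=\inf_{c_1,\dots,c_L\in\R^N}\E\min_l\|\beta(y)-c_l\|_2^2\le1 .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sensor $W$, every $L$ and every $1\le J\le H$, there is a $J$-sticky task in which every rule with $L$ symbols loses at least
\[
c\min\{1,\sqrt J\,e_L(W)\}.
\]
This remains true if the rule at time $t$ may depend on the task, on $x_t$, on all earlier states, readings and actions, and on shared randomness.

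If $W_z=\mathcal N(\mu_z,\Sigma_z)$ on $\R^n$, with $\Sigma_z$ positive definite and the $N$ vectors $\Sigma_z^{-1}\mu_z$ affinely independent, then $e_L(W)\ge c_WL^{-2/(N-1)}$ for some $c_W>0$ and all $L$.
\end{theorem}

\begin{proof}
Write $e=e_L(W)$ and assume $e>0$. Let the action set be a finite subset of the probability simplex with covering radius at most $\sqrt{e/2}$. The task begins with $r=\lceil J/2\rceil$ trials, one per step. In each trial the mode is drawn uniformly and independently. Action $a$ succeeds with probability
\[
\tfrac34-\tfrac14\|\mathbf 1_z-a\|_2^2\in[\tfrac14,\tfrac34],
\]
where $\mathbf 1_z$ is the $z$th unit vector. After the trials the mode stays fixed, so the task is $J$-sticky. The observed state records the time and the number of successes. The robot wins if this number exceeds a threshold $k$. The reward is $0$ before time $r$, the conditional probability of winning at time $r$, and the indicator of winning afterwards. The value is the winning probability times $(H-r+1)/H\ge1/2$.

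Since $\beta(y)=\E[\mathbf 1_z|y]$, a choice $a(y)$ succeeds with probability $p^\circ-\frac14\E\|\beta(y)-a(y)\|_2^2$, where $p^\circ$ does not depend on the choice. With raw readings, the action nearest to $\beta(y)$ gives independent successes with some probability $p\ge p^\circ-e/8$.

With $L$ symbols, condition on the past, on $x_t$, and on the random choices of the rule and the policy. The pair $(z_t,y_t)$ is independent of these, and the action takes at most $L$ values. The success probability is thus at most $p^\circ-e/4\le p-e/8$. So the number of successes is stochastically dominated by $\mathrm{Bin}(r,p-e/8)$.

Take $k=\lfloor(r-1)p\rfloor$ and $F(u)=\Pr(\mathrm{Bin}(r,u)>k)$. Suppose that $0\le p-u\le\min\{1/8,r^{-1/2}\}$. Then $u\in[1/8,3/4]$, and Stirling's formula gives
\[
F'(u)=r\Pr(\mathrm{Bin}(r-1,u)=k)\ge c'\sqrt r
\]
with an absolute $c'>0$. Hence $F(p)-F(p-e/8)\ge c'\min\{1,e\sqrt r/8\}$. This proves the first part.

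For the Gaussian sensor, the gradient at $y=0$ of the log density of $W_z$ is $\Sigma_z^{-1}\mu_z$. The map from $y$ to the $d$ log-likelihood ratios against mode $1$ therefore has rank $d$ there, and so does $\beta$. Since $y$ has a positive continuous density, the law of $\beta(y)$ dominates a positive multiple of Lebesgue measure on some $d$-dimensional ball in the simplex. For a small $c''>0$ depending on $W$, any $L$ balls of radius $c''L^{-1/d}$ cover at most half of that ball. This proves the second part.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} prove (\ref{eq:main}) and solve Problem \ref{prob} up to the logarithmic factor. For fixed $N$ and small $\epsilon$, order $(\sqrt J/\epsilon)^{(N-1)/2}$ symbols are necessary for loss $\epsilon$. That order times $\log^{5(N-1)/4}(2H/J)$ is sufficient. Taking $J=H$ covers all tasks and gives
\[
\Delta\asymp\min\{1,\sqrt H\,L^{-2/(N-1)}\}.
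\]

When $n\ge N-1$, the Gaussian condition holds for almost every choice of means. This includes the dimensions of Example \ref{ex:driver}, where the rate is $\sqrt J\,L^{-2/5}$ up to logarithms. For such a sensor, any rule of fixed size, including maximum likelihood, loses a constant in some task once $J$ is large.

\begin{example}\label{ex:log}
The dependence on $H$ cannot be removed, even for $N=2$ and $J=1$. Let $m\ge1$ satisfy $34\cdot4^m\le H$, and put $p_k=4^{k-m-1}$ for $1\le k\le m$. Define
\[
W_1(k,\pm)=W_2(k,\mp)=\tfrac12p_k(1\pm2^{-k}),
\]
with the remaining mass on a common blank output. At $(k,\pm)$ we have $W_1+W_2=p_k$ and $|W_1-W_2|=2^{-m-1}\sqrt{p_k}$. Hence $h^2(W_1,W_2)\ge m4^{-m-1}$.

A cell of total mass $u$ under $W_1+W_2$ contains only levels with $p_k\le u$. Summing a geometric series shows that its two probabilities differ by at most $2^{1-m}\sqrt u$. So every rule with $L$ symbols has $h^2(W^q_1,W^q_2)\le L4^{1-m}$.

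Take $r=\lceil16\cdot4^m/m\rceil\le H/2$ readings. The total variation distance between the raw laws is at least $1-(1-h^2(W_1,W_2)/2)^r\ge1-e^{-2}$. After discretization it is at most $\sqrt r\,h(W_1^q,W_2^q)\le\sqrt{68L/m}$. If $L\le m/612$, the loss in the guessing task exceeds $1/8$. Thus order $\log H$ symbols can be necessary for constant accuracy.
\end{example}

\subsection{Guarantee with an estimated model}\label{sub:est}

We finally allow errors in the transitions, the sensor and the tabulated observation function. The last of these errors was left for future work in \cite{zheng2018}.

\begin{theorem}\label{thm:est}
Let $(\bar M,\bar W)$ have the same states, actions, rewards and reading space as $(M,W)$, and let $\bar M$ be $J$-sticky. Suppose that corresponding initial, transition and emission laws are within Hellinger distance $\alpha$. Let $q$ be the rule of Theorem \ref{thm:upper} for $\bar W$, and let $\bar E$ be an observation table with $h(\bar E_z,\bar W^q_z)\le\alpha$ for all $z$. If $f$ is optimal for the finite POMDP $(\bar M,\bar E)$, then
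\[
V^*(M,W)-V^f(M,W^q)\le\epsilon_L+24\alpha\sqrt H .
\]
\end{theorem}

\begin{proof}
A trajectory involves $H$ draws of a state and $H$ draws of a reading, and $h(\bar E_z,W^q_z)\le2\alpha$. Lemma \ref{lem:sim} and Theorem \ref{thm:upper} give
\[
\begin{aligned}
V^*(M,W)&\le V^*(\bar M,\bar W)+5\alpha\sqrt{2H},\\
V^*(\bar M,\bar W)&\le V^*(\bar M,\bar W^q)+\epsilon_L,\\
V^*(\bar M,\bar W^q)&\le V^f(\bar M,\bar E)+5\alpha\sqrt H,\\
V^f(\bar M,\bar E)&\le V^f(M,W^q)+5\alpha\sqrt{5H}.
\end{aligned}
\]
Adding these inequalities proves the claim.
\end{proof}

Any estimator that meets these conditions with a given confidence therefore yields, with the same confidence, a guarantee against the best policy that sees the raw sensor.

\section{CONCLUSIONS}\label{sec:conc}

For a known sensor with a fixed number $N$ of hidden modes, we determined the minimax cost of discretizing POMDP observations up to a factor $\log^{5/2}(2H/J)$. The cost grows as the square root of the number of mode segments and decreases as $L^{-2/(N-1)}$. A single memoryless rule attains this rate, up to that factor, for all $J$-sticky tasks.

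Several questions remain. The exact power of the logarithm is open. Our constants are large, and we have not given an efficient algorithm for the rule. The task in Theorem \ref{thm:lower} has an observed state set that grows with $J$ and an action set that grows with $L$, so tasks of bounded size may admit smaller losses. Finally, autoregressive emissions fall outside our model, because a reading then depends on earlier readings as well as on the mode.

\end{document}
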